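\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cnt}{cnt}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{EigenSolitaire: PCA without Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
EigenGame gives each principal component to a player, who must listen to every player above it. We prove that these messages can all be dropped. An isolated player can find the $i$th principal component in one pass over a stream, with $\cO(d)$ memory and $\cO(d)$ work per sample, without computing components $1,\dots,i-1$. For every spectrum with positive top-$k$ gaps, $k$ such players recover the top $k$ components from a number of samples within polylogarithmic factors of the minimax number for a central estimator with unlimited memory. A final correction attains the asymptotic risk of batch PCA, constant included. The method combines Hebb's rule at a complex step size with a multilevel count of eigenvalues. When eigenvalues repeat, we show that isolated players must sometimes fail, for a topological reason, and that a shared random seed suffices.
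\end{abstract}

\section{Introduction}

The \emph{principal components} of data in $\mathbb{R}^d$ are defined recursively: the $i$th maximizes variance subject to being orthogonal to the previous $i-1$. Streaming algorithms follow this definition. Oja's algorithm orthonormalizes a block of vectors \citep{oja,allen}, and Sanger's rule subtracts the earlier components from each later one \citep{sanger}. Either way, learning the $k$th component means storing and updating $k$ vectors.

This becomes a burden once the components are spread over many devices. \citet{gemp21} cast PCA as a game, EigenGame, with one player per component. Their formulation removes central orthonormalization, but each player still broadcasts its vector down a hierarchy at every step. Their guarantee covers only sequential, full-batch play, and its iteration bound grows factorially in $k$. They close by asking how far the broadcasts and the memory footprint can be reduced. Later model-parallel methods improve the guarantees and keep the broadcasts \citep{gemp22,liao}.

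We show that the broadcasts can be reduced to nothing, and each player's memory to a constant number of vectors. Parents do two things for a child. They determine where its eigenvalue lies, and they keep it away from the larger ones. The data stream can do both. Our contributions are:
\begin{itemize}
\item A one-pass algorithm for the $i$th eigenvalue and eigenvector in $\cO(d)$ memory, for any $i$, with a global guarantee that needs no eigengap (Theorem~\ref{thm:main}),
\item Top-$k$ PCA with no messages and no knowledge of the spectrum, at a sample size with no factor of $k$, and a lower bound for every spectrum (Theorems~\ref{thm:topk} and~\ref{thm:lower}),
\item A correction step, still in $\cO(d)$ memory, that matches the leading error term of the eigenvector of the full sample covariance (Theorem~\ref{thm:batch}),
\item A proof that repeated eigenvalues require coordination, and that shared randomness provides enough of it (Theorem~\ref{thm:ties}).
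\end{itemize}
The first result matters even on one machine, because it reaches an interior component with $k$ times less memory than block methods. The next two show that the hierarchy is not needed for statistical efficiency. The last identifies the one task for which the players do depend on each other.

\section{PCA as $k$ Games of Solitaire}

A player sees independent copies $x_1,x_2,\dots$ of a random vector $x\in\mathbb{R}^d$, $d\ge2$. Let $A_t=x_tx_t^\top$ and $M=\E A_t$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $v_l$. We write $\sigma_l=\sqrt{\lambda_l}$ and $g_l=\lambda_l-\lambda_{l+1}$. Hats mark estimates, and $\theta_i$ is the angle between the lines spanned by $\hat v_i$ and $v_i$. The imaginary unit is $\iota$, and $M-w$ means $M-wI$. Memory is counted in real numbers and arithmetic is exact. The letter $C$ denotes absolute constants.

\begin{assumption}\label{ass}
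The players know a number $R$ such that $\E[\|x\|^2xx^\top]\preceq RM$.
\end{assumption}

This is the usual moment condition for stochastic least squares \citep{bach}, and it is in force throughout. It holds if $\|x\|^2\le R$, and for centered Gaussians with $R=\Tr M+2\lambda_1$. It also allows heavy tails. Since $(\Tr M)^2\le\E\|x\|^4\le R\Tr M$, it implies $\Tr M\le R$. Algorithms and proofs rescale the data so that $R=1$.

\paragraph{Outline of derivation.} We replace the parents by (i) a random linear map whose mean is a band-pass function of $M$, and (ii) a count of the eigenvalues above a threshold, which tells the player where to place the band. The difficulty is to obtain both at the statistical cost of PCA itself, which is about $\gamma^{-2}$ samples for resolution $\gamma$ in the $\sigma_l$.

\paragraph{Derivation of the update.} Band-pass functions are short sums of resolvents $(M-w)^{-1}$. If $\re w$ lies inside the spectrum, the real part of $M-w$ is indefinite, and no real step size is stable. Consider instead
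\begin{align}
y_t=\frac{c\,y_{t-1}-x_t(x_t^\top y_{t-1})}{c-w},\qquad c=1-\frac{2\iota|w|}{\im w}. \label{eq:update}
\end{align}
Up to a scalar, this is Hebb's rule with the complex step $-1/c$. The imaginary part of the step rotates the phase of each eigendirection at a speed set by its eigenvalue. The real part absorbs the sampling noise:
\begin{align}
\E(c-A_t)^*(c-A_t)=|c|^2-2M+\E A_t^2\preceq|c|^2-M. \label{eq:energy}
\end{align}
Large eigenvalues are therefore never amplified, so they need not be deflated. The running sum of the $y_t$ estimates the resolvent after about $|w|/(\im w)^2$ samples. For $w\approx\sigma^2+\iota\gamma\sigma$ this is the desired $\gamma^{-2}$.

\paragraph{Derivation of the count.} The number of eigenvalues above a threshold is the trace of a step function of $M$. A random probe estimates this trace with variance of order $i$, so an exact count would seem to cost a factor of $i$. We split the step into bands whose widths double with their distance from the threshold. A band twice as wide is four times cheaper to probe. Repeated filtering makes its variance proportional to the number of eigenvalues near it. Thus a distant parent costs very little, and the total cost for player $i$ is
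\begin{align}
H_i(\gamma)=R\sum_{l\le i}\frac{1}{(\sigma_l-\sigma_i+\gamma)^2}. \label{eq:H}
\end{align}
This is always at most $iR/\gamma^2$. If $\sigma_1,\dots,\sigma_i$ are $\gamma$ apart, the series converges and $H_i(\gamma)\le2R/\gamma^2$.

\section{Method}

\paragraph{Filters.} Algorithm~\ref{alg:res} applies a random matrix $\hat G_w\approx(M-w)^{-1}$ to a vector. For a center $\mu\ge0$, a radius $\rho>0$ and an even $p$, let $\omega_j=e^{\iota\pi(2j-1)/p}$ and $w_j=\mu+\rho\omega_j$. The logarithmic derivative of $1+u^p=\prod_{j=1}^p(u-\omega_j)$ gives
\begin{align}
\chi(\lambda):=\frac{1}{1+(\frac{\lambda-\mu}{\rho})^p}=-\frac1p\sum_{j=1}^p\frac{\rho\omega_j}{\lambda-w_j},\qquad
\psi(\lambda):=\frac{1-\chi(\lambda)}{\lambda-\mu}=\frac1p\sum_{j=1}^p\frac1{\lambda-w_j}. \label{eq:filter}
\end{align}
Replacing each $1/(\lambda-w_j)$ by an independent $\hat G_{w_j}$ and taking real parts defines random matrices $K\approx\chi(M)$ and $\Psi\approx\psi(M)$. These matrices are never formed. Their terms are applied one after another, on fresh samples, and added to an accumulator.

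\begin{algorithm}[t]
\caption{Resolvent from a stream ($R=1$)}\label{alg:res}
\begin{algorithmic}
\State Given: vector $z$, shift $w\notin\mathbb{R}$, bias $\eta\in(0,1/2)$.
\State $c\gets1-2\iota|w|/\im w$;\quad $T\gets\lceil(2+5|w|/(\im w)^2)\log(1/\eta)\rceil$
\State $y\gets z/(c-w)$;\quad $\texttt{sum}\gets y$
\For{$t=1:T-1$}
\State $y\gets(cy-x_t(x_t^\top y))/(c-w)$;\quad $\texttt{sum}\gets\texttt{sum}+y$
\EndFor
\State return \texttt{sum}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{EigenSolitaire for player $i$ ($R=1$)}\label{alg:main}
\begin{algorithmic}
\State Given: index $i$, resolution $\gamma$, budget $H$, failure probability $\delta$.
\State $\gamma\gets\gamma/60$;\quad $H\gets3600H$;\quad $Q\gets\lceil\log_2d\rceil$;\quad $r\gets Q+18$;\quad $\alpha\gets0$;\quad $\ell\gets1$
\While{$\ell>\gamma$} \Comment{locate $\sigma_i$ in $[\alpha,\alpha+\ell]$}
\State $b_s\gets\alpha+\ell/3+s\ell/(3Q)$ for $s=0,\dots,Q$
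\State \textbf{if} $\texttt{vote}\big[\texttt{count}(b_s,b_{s+1},\lceil1000\ell^2H\rceil)\ge i-\frac12\big]$ for some $s<Q$ \textbf{then} $\alpha\gets\alpha+\ell/3$
\State $\ell\gets2\ell/3$
\EndWhile
\State $\hat\sigma_i\gets\alpha$;\quad $\mu\gets\hat\sigma_i^2$;\quad $\rho\gets4\gamma(\hat\sigma_i+\gamma)$
\For{$\lceil C\log(1/\delta)\rceil$ trials} \Comment{extract $v_i$}
\State draw $y\sim\mathcal N(0,I)$
\For{$t=1:r$}
\State $y\gets K_ty$, where $K_t$ averages $2r$ fresh copies of $K$ with center $\mu$ and radius $\rho$
\State \textbf{if} $y\ne0$ and $\texttt{vote}\big[\|(\bar A-\mu)y\|\le5\rho\|y\|\big]$ \textbf{then} return $\hat\sigma_i$ and $\hat v_i=y/\|y\|$
\EndFor
\EndFor
\State return $\hat\sigma_i$ and any unit vector
\end{algorithmic}
\end{algorithm}

\paragraph{An algorithm without messages.} Algorithm~\ref{alg:main} first locates $\sigma_i$ by trisection. It then filters a random vector until the residual is small. The routine \texttt{count} is built in Lemma~\ref{lem:count}. The expression $\texttt{vote}[\cdot]$ is the majority outcome of $\lceil C\log(dH/\delta)\rceil$ independent repetitions of a test, and $\bar A$ is the mean of $\lceil25/\gamma^2\rceil$ fresh matrices $A_t$. The extraction filter has bias $\eta=1/(2r)$, and its degree is the least even $p$ with $2^{-p}\le\eta$.

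\section{Convergence of EigenSolitaire}

The notation $\tO$ hides a fixed power of the logarithm of $d$, $1/\delta$ and the sample budget.

\begin{theorem}[\textbf{Any component in linear memory}]\label{thm:main}
Let $1\le i\le d$, $0<\gamma\le\sqrt R$, $0<\delta<1/2$ and $H\ge H_i(\gamma)$. Algorithm~\ref{alg:main} makes one pass over $\tO(H)$ samples, stores $\cO(d)$ numbers and performs $\cO(d)$ operations per sample. With probability at least $1-\delta$,
\[
|\hat\sigma_i-\sigma_i|\le\gamma\qquad\text{and}\qquad\|M\hat v_i-\lambda_i\hat v_i\|\le\gamma(\sigma_i+\gamma).
\]
\emph{See Appendices~\ref{app:filter}--\ref{app:conv} for the proof.}
\end{theorem}

Suppose $i<d$ and $\gamma_i:=\min_{l\ne i}|\sigma_l-\sigma_i|\ge\gamma$. Then $\gamma\le\sigma_i$ and $|\lambda_l-\lambda_i|\ge\sigma_i\gamma_i$ for $l\ne i$, so the residual bound gives
\begin{align}
\sin\theta_i\le2\gamma/\gamma_i. \label{eq:angle}
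\end{align}
Take $\gamma=\epsilon\gamma_i/2$ in (\ref{eq:H}). Then $\tO(R(i+\epsilon^{-2})/\gamma_i^2)$ samples give $\sin\theta_i\le\epsilon$, whatever the other gaps are. In the setting of \citet{gemp21}, where all top-$k$ gaps are positive, the term $i$ disappears. For $k<d$ let
\[
\gamma_*=\min_{j\le k}(\sigma_j-\sigma_{j+1}),\qquad\text{so that}\qquad\max_{j\le k}\frac{\lambda_j}{g_j^2}\le\frac1{\gamma_*^2}\le4\max_{j\le k}\frac{\lambda_j}{g_j^2}.
\]

\begin{theorem}[\textbf{Top-$k$ PCA without communication}]\label{thm:topk}
Assume $\gamma_*>0$. Let $k$ players each read $n$ samples, from a common stream or from separate streams. Player $i$ knows only $i,d,n,R,\delta$, has $\cO(d)$ memory, and exchanges no messages. By running Algorithm~\ref{alg:main}, the players achieve, with probability at least $1-\delta$,
\[
\max_{i\le k}\ \sin\theta_i\le\tO\Big(\frac1{\gamma_*}\sqrt{\frac Rn}\Big).
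\]
\emph{See Appendix~\ref{app:conv} for the proof.}
\end{theorem}

\begin{theorem}[\textbf{A lower bound for every spectrum}]\label{thm:lower}
Fix a spectrum with $\sum_l\lambda_l\le R$ and $\gamma_*>0$, and fix $0<\theta\le\pi/4$. Suppose an estimator using $n$ samples achieves $\max_{i\le k}\theta_i<\theta$ with probability at least $3/4$, for every distribution with this spectrum and $\|x\|^2\le R$. Then $n\ge R/(16\gamma_*^2)$. If $\gamma_*$ is attained at an index $j$ with $\lambda_{j+1}\ge\lambda_j/2$, then $n\ge R/(72\gamma_*^2\theta^2)$. \emph{See Appendix~\ref{app:lower} for the proof.}
\end{theorem}

The lower bound places no limit on memory or communication. So at any fixed tolerance, such as the $\pi/8$ used by \citet{gemp21}, messages can reduce the worst-case length of a common stream by at most a polylogarithmic factor. Players with separate streams could of course gain by pooling their data.

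\paragraph{Matching batch PCA on each distribution.} If $\lambda_i$ is simple, the error of the $i$th eigenvector of the sample covariance, multiplied by $\sqrt n$, is asymptotically normal with total variance \citep{anderson,davis}
\[
V_i=\sum_{l\ne i}\frac{\E[\langle x,v_i\rangle^2\langle x,v_l\rangle^2]}{(\lambda_i-\lambda_l)^2}.
\]

\begin{theorem}[\textbf{Batch accuracy}]\label{thm:batch}
Let $i<d$, let $\lambda_i$ be simple, and let $H\ge R\sum_{l\le i+1,\,l\ne i}(\sigma_l-\sigma_i)^{-2}$. For $n\ge n_0\ge10^4H$, one pass over $n+\tO(n_0)$ samples, with $\cO(d)$ memory and $\cO(d)$ operations per sample, gives
\[
(\E\sin^2\theta_i)^{1/2}\le\sqrt{V_i/n}+CH/n_0.
\]
\emph{See Appendix~\ref{app:batch} for the proof.}
\end{theorem}

The choices $H=n^{1/8}$ and $n_0=n^{3/4}$ need no knowledge of the spectrum. They use $(1+o(1))n$ samples and give $\limsup_n n\,\E\sin^2\theta_i\le V_i$.

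\paragraph{Repeated eigenvalues.} Theorem~\ref{thm:main} still applies when eigenvalues coincide, but two players may then return vectors that are far from orthogonal. Call unit vectors $\hat v_1,\dots,\hat v_k$ \emph{$\epsilon$-valid} if $\|M\hat v_i-\lambda_i\hat v_i\|\le\epsilon R$ for all $i$ and $|\langle\hat v_i,\hat v_j\rangle|\le\epsilon$ for all $i\ne j$.

\begin{theorem}[\textbf{Ties need a shared seed, and a seed suffices}]\label{thm:ties}
Consider players with independent streams and no messages.
\begin{enumerate}
\item[(a)] Let $d=3$, $k=2$ and $R=9$. For any stream length and any two algorithms with independent randomness, there is a Gaussian distribution on which their outputs are $\frac1{100}$-valid with probability less than $3/4$.
\item[(b)] Let $\epsilon,\delta\in(0,1/2)$ and $\lambda_k\ge\epsilon R$. Players who share a random seed can return $\epsilon$-valid vectors with probability at least $1-\delta$. Each uses $\cO(d)$ memory, seed included, and $\mathrm{poly}(1/\epsilon,1/\delta,\log d)$ samples.
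\end{enumerate}
\emph{See Appendix~\ref{app:ties} for the proof.}
\end{theorem}

\section{Related work}

For the top eigenvector, $\cO(d)$ memory suffices for near-optimal rates, by Oja's algorithm \citep{jain,gu} or by shift-and-invert with a real shift above the spectrum \citep{garber}. For $k$ components, \citet{allen} reach Frobenius error $\epsilon$ in the top-$k$ subspace with $\tO(R(\lambda_1+\dots+\lambda_k)/(g_k\epsilon)^2)$ samples. \citet{huang} treat updates of any rank, and \citet{pham} match the leading batch error up to a constant by averaging. These $k$-PCA methods store $kd$ numbers and couple the $k$ vectors. Among model-parallel methods, \citet{gemp22} prove asymptotic convergence of an unbiased EigenGame, and \citet{liao} give rates for parallel deflation. Both pass vectors down the hierarchy. We know of no earlier one-pass algorithm that finds the $k$th component in $\cO(d)$ memory at a near-optimal sample size.

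Given exact access to $M$, it is classical to treat slices of the spectrum independently. The filter (\ref{eq:filter}) is that of contour-integral eigensolvers \citep{sakurai,polizzi}. \citet{dinapoli} count eigenvalues by combining such filters with the trace estimator of \citet{hutchinson}, and \citet{benor} filter out eigenvectors in parallel. Multilevel Monte Carlo \citep{giles} was applied to traces by \citet{hallman}.

The closest stochastic methods make many passes over a stored matrix. \citet{frostig} project onto the eigenvalues above a given threshold, and \citet{musco} approximate a histogram of the spectrum. \citet{jin} apply rational filters by solving a real form of the complex-shifted system with variance reduction. Our additions are the one-pass noise bounds, the count at cost (\ref{eq:H}), and the statistical guarantees that follow.

Using samples to rotate phases is the idea behind quantum PCA \citep{lloyd}. \citet{buzaglo} use complex step sizes as a proof device for Oja's algorithm. Our correction is a one-step Newton estimator. Topological obstructions to agreement between independent runs appear in the study of replicability \citep{chase}. Our tie-breaking uses the estimate of \citet{minami} and the sketch of \citet{charikar}.

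\section{Conclusion}

Principal components are defined by a hierarchy, but they can be learned without one. Three questions remain.

\textbf{Scale.} Our constants and logarithmic factors are large, and we have run no experiments. A tuned implementation, with minibatches and finite precision, is the natural next step.

\textbf{Clusters.} If many parents crowd just above $\sigma_i$, then $H_i(\gamma)$ can be of order $iR/\gamma^2$. We do not know whether this factor of $i$ is necessary in $\cO(d)$ memory.

\textbf{Games.} The seed in Theorem~\ref{thm:ties} acts as a correlation device. The polynomial in part (b) is large, and the true cost of breaking ties without messages is open.

\appendix

\section{Filters from a Stream}\label{app:filter}

\paragraph{Notation.} We take $R=1$, so $0\preceq M\preceq I$ and $\E(A_t-M)^2\preceq M$. A random matrix $F$ has \emph{noise at most $\nu$} if $N=F-\E F$ satisfies
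\[
\E N^*N\preceq\nu I,\qquad\E NN^*\preceq\nu I,\qquad\E|\Tr(BN)|^2\le\nu\|B\|_F^2\quad\text{for every fixed }B\in\mathbb{C}^{d\times d}.
\]
Noise bounds add over independent summands and scale by $|a|^2$ under multiplication by $a$. They are preserved by taking the real part, because each bounds a squared seminorm that is invariant under conjugation.

\begin{lemma}\label{lem:res}
Let $h=\im w\ne0$ and $G=(M-w)^{-1}$. The matrix $\hat G$ applied by Algorithm~\ref{alg:res} has mean $G(I-U)$, where $U$ is a polynomial in $M$ with $\|U\|\le\eta$. It has noise at most $4/h^2$. For every fixed matrix $P$ and vector $z$,
\begin{align}
\E\|P(\hat G-\E\hat G)z\|^2\le4\|PG\|^2\|z\|^2. \label{eq:P}
\end{align}
\end{lemma}

\begin{proof}
Expanding gives $|c-w|^2=|c|^2-2\re w+4|w|+|w|^2\ge|c|^2+2|w|$, and $|c|^2\le5|w|^2/h^2$. Hence
\[
q:=\frac{|c|^2}{|c-w|^2}\le\Big(1+\frac{2h^2}{5|w|}\Big)^{-1},
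\]
and $q^{T/2}\le\eta$ because $\log(1+u)\ge u/(1+u)$. We have $\hat G=\sum_{t=0}^{T-1}Y_t$, where $Y_0=I/(c-w)$ and $Y_t=(c-A_t)Y_{t-1}/(c-w)$. Let $W=(c-M)/(c-w)$. Then $\|W\|^2\le q$ and $I-W=(M-w)/(c-w)$. A geometric sum gives $\E\hat G=G(I-W^T)$, which is the claim about the mean.

The matrix $c-A_t$ is normal. So (\ref{eq:energy}) and induction bound both $\E Y_t^*Y_t$ and $\E Y_tY_t^*$ by $\pi_tI$, where
\begin{align}
\pi_t=\frac{q^t}{|c-w|^2},\qquad\sum_{t\ge0}\pi_t=\frac1{|c-w|^2-|c|^2}\le\frac1{2|w|}. \label{eq:pi}
\end{align}
Equation (\ref{eq:energy}) also gives $\E Y_t^*Y_t\preceq\E Y_{t-1}^*Y_{t-1}-\E Y_{t-1}^*MY_{t-1}/|c-w|^2$. Telescoping,
\begin{align}
\sum_{t\ge0}\E Y_t^*MY_t\preceq I. \label{eq:diss}
\end{align}
Next, $Y_t-\E Y_t=\sum_{s=1}^tW^{t-s}(M-A_s)Y_{s-1}/(c-w)$. Summing over $t$,
\[
N:=\hat G-\E\hat G=\sum_{s=1}^{T-1}D_s(M-A_s)Y_{s-1},\qquad D_s=G(I-W^{T-s}).
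\]
The terms are martingale differences, so all cross terms below vanish.

First, $\|PD_s\|\le2\|PG\|$ and (\ref{eq:diss}) give (\ref{eq:P}). With $P=I$ this yields $\E N^*N\preceq4h^{-2}I$.

Second, $\lambda\le|w|+|\lambda-w|$ implies $\lambda/|\lambda-w|^2\le2|w|/h^2$. Thus $\|D_sM^{1/2}\|^2\le8|w|/h^2$, and by (\ref{eq:pi}),
\[
\E NN^*\preceq\sum_s\pi_{s-1}D_sMD_s^*\preceq4h^{-2}I.
\]

Third, for a fixed matrix $L$ we have $\E|\Tr(L(A_s-M))|^2\le\E|x^\top Lx|^2\le\E\|x\|^2\|Lx\|^2\le\|LM^{1/2}\|_F^2$. Applying this conditionally with $L=Y_{s-1}BD_s$,
\[
\E|\Tr(BN)|^2\le\sum_s\pi_{s-1}\|BD_sM^{1/2}\|_F^2\le4h^{-2}\|B\|_F^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:disc}
Let $\rho\le64$ and $\eta<1/2$. Build $K$ and $\Psi$ from (\ref{eq:filter}), running Algorithm~\ref{alg:res} with bias $\eta/p$. Each can be applied in $\cO(d)$ memory with $\cO(p^2(\mu+\rho)\rho^{-2}\log(p/\eta))$ samples. Their means are real polynomials in $M$, and
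\[
\|\E K-\chi(M)\|\le\eta,\qquad\|\E\Psi-\psi(M)\|\le\eta/\rho.
\]
The noise of $K$ is at most $2$ and that of $\Psi$ is at most $2/\rho^2$. For real $z$, $\E\|(M-\mu)Kz\|^2\le4\rho^2\|z\|^2$.
\end{lemma}

\begin{proof}
Put $s_j=|\im\omega_j|$, so that $|\im w_j|=\rho s_j$ and $|w_j|\le\mu+\rho$. The classical cosecant sum is $\sum_{j=1}^ps_j^{-2}=p^2/2$, and hence also $\sum_js_j^{-1}\le p^2/2$. The sample, bias and noise bounds follow by summing Lemma~\ref{lem:res} over $j$. For instance, the noise of $K$ is at most $(\rho/p)^2\sum_j4/(\rho s_j)^2=2$.

For real $u$ we have $|u-\omega_j|\ge|u|s_j$, so $\|(M-\mu)(M-w_j)^{-1}\|\le1/s_j$. By (\ref{eq:P}), $(M-\mu)Kz$ has total variance at most $2\rho^2\|z\|^2$. Since $|u|/(1+u^p)\le1$, its mean has norm at most $(\rho+\rho\eta/2)\|z\|\le\frac54\rho\|z\|$. Adding the squared mean to the variance gives the last claim.
\end{proof}

\begin{lemma}\label{lem:step}
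Let $0<a<b\le8$ and $\eta<1/2$. There is a random matrix $S_{a,b}$ with noise at most $2$ and mean $\sum_lf_lv_lv_l^\top$, where
\[
\mathbf 1\{\sigma_l\ge b\}-\eta\le f_l\le\mathbf 1\{\sigma_l>a\}+\eta.
\]
It can be applied in $\cO(d)$ memory with $(b-a)^{-2}\,\mathrm{polylog}\big(\frac{8}{\eta(b-a)}\big)$ samples.
\end{lemma}

\begin{proof}
Let $t=(a+b)/2$ and $h=(b-a)/2$. Let $p$ be the least even integer that is at least $(t/h)\log(2/\eta)$. Take $S_{a,b}=I-K$ with $\mu=0$, $\rho=t^2$ and bias $\eta/2$. If $\sigma\le a$, then $1-\chi(\sigma^2)\le(1-h/t)^{2p}\le\eta/2$. If $\sigma\ge b$, then $\chi(\sigma^2)\le(1+h/t)^{-2p}\le\eta/2$. The cost follows from Lemma~\ref{lem:disc}, since $p^2/t^2=\cO(h^{-2}\log^2(2/\eta))$.
\end{proof}

\section{Counting the Parents}\label{app:count}

A single filter has noise in all $d$ directions, so probing it directly can give a large variance. The first lemma shows that $r=\lceil\log_2d\rceil+18$ further filters remove this dependence on $d$. The second adds up the bands.

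\begin{lemma}\label{lem:trace}
Let $F,K_1,\dots,K_r$ be independent real random matrices with noise at most $1/r$. Suppose $\bar F=\E F$ and $\bar K=\E K_t$ are symmetric, with $\|\bar F\|\le2$ and $\|\bar K\|\le1+1/r$. Put $B_t=K_t\cdots K_1$ and $B_0=I$. Then $\E B_tB_t^\top\preceq e^3I$ and $\E B_t^\top B_t\preceq e^3I$. For an independent $z\sim\mathcal N(0,I)$, the probe $z^\top FB_rz$ has mean $\Tr(\bar F\bar K^r)$ and variance at most $C(1+\|\bar F\|_F^2+\|\bar K\|_F^2)$.
\end{lemma}

\begin{proof}
Both $\E K_tK_t^\top$ and $\E K_t^\top K_t$ are at most $((1+1/r)^2+1/r)I\preceq e^{3/r}I$, which gives the first claim. Let $\Sigma_t=\E B_tB_t^\top$. Then
\[
\Tr\Sigma_t\le\Tr(\bar K^2\Sigma_{t-1})+\tfrac1r\Tr\Sigma_{t-1}\le e^3\|\bar K\|_F^2+\tfrac12\Tr\Sigma_{t-1}.
\]
Since $2^{-r}d\le1$, we obtain $\Tr\Sigma_r\le2e^3\|\bar K\|_F^2+1$.

Given the matrices, the probe has mean $\Tr(FB_r)$ and variance at most $2\|FB_r\|_F^2$. The latter has expectation at most $10\Tr\Sigma_r$. To bound the variance of the former, write
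\[
FB_r-\bar F\bar K^r=(F-\bar F)B_r+\sum_{t=1}^r\bar F\bar K^{r-t}(K_t-\bar K)B_{t-1}.
\]
These terms are martingale differences in the order $K_1,\dots,K_r,F$. The third noise condition gives
\[
\Var\Tr(FB_r)\le\tfrac1r\Tr\Sigma_r+\tfrac1r\sum_{t=1}^r\E\|B_{t-1}\bar F\bar K^{r-t}\|_F^2\le\Tr\Sigma_r+e^5\|\bar F\|_F^2.
\]
The law of total variance finishes the proof.
\end{proof}

\begin{lemma}\label{lem:count}
Write $\cnt(a)=\#\{l:\sigma_l\ge a\}$. Let $0<a<b\le1$, let $\Delta=b-a$, and let $m\ge1$ be an integer. In $\cO(d)$ memory, with $m\Delta^{-2}\,\mathrm{polylog}(d/\Delta)$ samples, one can compute $Z=\texttt{\upshape count}(a,b,m)$ such that
\[
\cnt(b)-\tfrac14\le\E Z\le\cnt(a)+\tfrac14,\qquad\Var Z\le\frac1m\Big(1+\sum_{l:\,\sigma_l\ge a}\frac{\Delta^2}{(\sigma_l-a+\Delta)^2}\Big).
\]
\end{lemma}

\begin{proof}
Put $a_j=a+2^{j-2}\Delta$ for $j\ge0$, so $a_2=b$. Let $J\ge1$ be least with $a_{J+1}\ge1$. Then $a_{J+3}\le8$ and $J=\cO(\log(2/\Delta))$. Write $S_j=S_{a_j,a_{j+1}}$, with $\eta=1/(C_1rJd)$ for a large constant $C_1$. At level $j\in\{1,\dots,J\}$, use the probe of Lemma~\ref{lem:trace} in which
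\[
F\text{ averages $4r$ copies of }S_j-S_{j+1},\qquad\text{each }K_t\text{ averages $4r$ copies of }S_{j-1}-S_{j+2}.
\]
All step filters are independent, so these matrices have noise at most $1/r$. Let $Z_j$ be the average of $C_2m4^j$ independent probes, and let $Z=\sum_jZ_j$. Up to logarithms, one probe at level $j$ costs $4^{-j}\Delta^{-2}$ samples. This gives the sample bound. Sums and averages are nested to constant depth, and a product overwrites its vector, so the memory is $\cO(d)$.

\emph{Mean.} At level $j$, let $\phi_l$ and $\kappa_l$ be the eigenvalues of $\bar F$ and $\bar K$ at $v_l$. By Lemma~\ref{lem:step}, both have modulus at most $1+2\eta$. If $\sigma_l\in(a_j,a_{j+2})$, then $|\kappa_l-1|\le2\eta$. Otherwise $|\phi_l|\le2\eta$. In either case $|\phi_l\kappa_l^r-\phi_l|\le Cr\eta$. Summing over $l$ and telescoping over $j$,
\[
|\E Z-\Tr\E S_1+\Tr\E S_{J+1}|\le CrJd\eta.
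\]
Also $\cnt(b)-d\eta\le\Tr\E S_1\le\cnt(a)+d\eta$, and $|\Tr\E S_{J+1}|\le d\eta$ because every $\sigma_l\le1$. The claim on the mean follows for large $C_1$.

\emph{Variance.} Unless $\sigma_l\in[a,a_{j+3}]$, both $|\phi_l|$ and $|\kappa_l|$ are at most $2\eta$. Lemma~\ref{lem:trace} therefore gives
\[
\Var Z\le\frac C{C_2m}\sum_{j=1}^J4^{-j}\big(1+\#\{l:a\le\sigma_l\le a+2^{j+1}\Delta\}\big).
\]
An index $l$ contributes only at levels with $3\cdot2^j\ge(\sigma_l-a+\Delta)/\Delta$. Its contribution to the sum is thus at most $12\Delta^2/(\sigma_l-a+\Delta)^2$. Choose $C_2$ large.
\end{proof}

\section{Convergence Proof}\label{app:conv}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\gamma$ and $H$ denote the values after the first line of Algorithm~\ref{alg:main}. Dividing $\gamma$ by $60$ multiplies (\ref{eq:H}) by at most $3600$, so we still have $H\ge H_i(\gamma)\ge\gamma^{-2}$. It suffices to show $|\hat\sigma_i-\sigma_i|\le\gamma$ and a residual of at most $60\gamma(\sigma_i+\gamma)$.

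Every test on which the argument relies is shown below to be correct with conditional probability at least $0.84$. There are polylogarithmically many votes. By Hoeffding's inequality and a union bound, the votes on all those tests are correct with probability at least $1-\delta/2$.

\emph{Step 1: the interval contains $\sigma_i$.} This holds initially. Suppose it holds at the start of a round, where $\ell>\gamma$. Let $Z_s$ be a count with $a=b_s$, $\Delta=\ell/(3Q)$ and $m=\lceil1000\ell^2H\rceil$. For $l\le i$ with $\sigma_l\ge a$, the bound $|a-\sigma_i|\le\ell$ gives
\[
\frac\Delta{\sigma_l-a+\Delta}\le\frac{2\ell}{\sigma_l-a+2\ell}\le\frac{2\ell}{\sigma_l-\sigma_i+\gamma}.
\]
These indices contribute at most $4\ell^2H$ to the sum in Lemma~\ref{lem:count}. Each $l>i$ with $\sigma_l\ge a$ contributes at most $1$. Since $\ell^2H\ge1$,
\[
\Var Z_s\le\frac{1+(\cnt(b_s)-i)_+}{200}.
\]
There are three cases.

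If $b_0\le\sigma_i\le b_Q$, either decision keeps $\sigma_i$ in the interval.

If $\sigma_i<b_0$, then $\E Z_s\le i-\frac34$ and $\Var Z_s\le\frac1{200}$ for every $s$. By Chebyshev's inequality each test is negative with probability at least $0.92$. The lower two thirds are kept.

If $\sigma_i>b_Q$, the numbers $e_s=\cnt(b_s)-i+1$ lie in $[1,d]$. As $2^Q\ge d$, some $s<Q$ has $e_s\le2e_{s+1}$. For this $s$,
\[
\E Z_s-(i-\tfrac12)\ge e_{s+1}-\tfrac34\ge e_{s+1}/4,\qquad\Var Z_s\le e_{s+1}/100.
\]
Its test is positive with probability at least $0.84$. The upper two thirds are kept.

Hence $|\hat\sigma_i-\sigma_i|\le\gamma$ at the end of the loop. It follows that
\begin{align}
|\mu-\lambda_i|\le\gamma(2\hat\sigma_i+\gamma)\le\frac\rho2,\qquad\text{while always}\qquad\frac{\mu+\rho}{\rho^2}=\frac{(\hat\sigma_i+2\gamma)^2}{16\gamma^2(\hat\sigma_i+\gamma)^2}\le\frac1{4\gamma^2}. \label{eq:mu}
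\end{align}

\emph{Step 2: a trial produces a good vector with constant probability.} Let $y_t=B_ty_0$ be the vectors of one trial, continued up to $t=r$. By (\ref{eq:mu}) and Lemma~\ref{lem:disc}, the eigenvalue of $\E K_t$ at $v_i$ is at least $1-2^{-p}-\eta\ge1-1/r$. So $X=\|B_r^\top v_i\|$ has $\E X\ge(1-1/r)^r\ge\frac14$, and Lemma~\ref{lem:trace} gives $\E X^2\le e^3$. By the Paley--Zygmund inequality, $X\ge\frac18$ with probability at least $1/(64e^3)$. Given $B_r$, the number $\langle v_i,y_r\rangle$ is $\mathcal N(0,X^2)$. Thus $\|y_r\|\ge\frac18$ with probability at least $2^{-13}$.

Let $\Xi=\prod_{t=1}^r\|(M-\mu)y_t\|/\|y_{t-1}\|$, with $0/0=0$. The last bound of Lemma~\ref{lem:disc} is preserved by averaging, so successive conditioning gives $\E\Xi^2\le(2\rho)^{2r}$. By Markov's inequality, each of the events $\Xi^2\le2^{15}(2\rho)^{2r}$ and $\|y_0\|^2\le2^{15}d$ fails with probability at most $2^{-15}$. With probability at least $2^{-14}$, therefore,
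\[
\prod_{t=1}^r\frac{\|(M-\mu)y_t\|}{\|y_t\|}=\Xi\,\frac{\|y_0\|}{\|y_r\|}\le2^{18}\sqrt d\,(2\rho)^r\le(4\rho)^r.
\]
Then some $y_t\ne0$ has $\|(M-\mu)y_t\|\le4\rho\|y_t\|$. With probability at least $1-\delta/2$, this happens in at least one trial.

\emph{Step 3: the residual test is reliable.} For a unit vector $u$ let $s=\|(M-\mu)u\|$. Then $u^\top Mu\le\mu+s$. By (\ref{eq:mu}), $\bar A$ averages at least $100(\mu+\rho)/\rho^2$ samples. Hence
\[
\E\|(\bar A-M)u\|^2\le\frac{\rho^2(\mu+s)}{100(\mu+\rho)}\le\frac{\max(\rho,s)^2}{100}.
\]
With probability at least $0.84$, the measured residual is within $\max(\rho,s)/4$ of $s$. The test then accepts if $s\le4\rho$ and rejects if $s>7\rho$. So a vector is accepted, and it satisfies
\[
\|(M-\lambda_i)\hat v_i\|\le7.5\rho=30\gamma(\hat\sigma_i+\gamma)\le60\gamma(\sigma_i+\gamma).
\]

\emph{Resources.} There are $\cO(\log(1/\gamma))$ rounds, and each count costs $\tO(m\Delta^{-2})=\tO(H)$ samples. By (\ref{eq:mu}) and Lemma~\ref{lem:disc}, extraction costs $\tO(\gamma^{-2})$ samples. Each sample is used once, in one inner product and a constant number of vector updates. Only a constant number of vectors are stored at any time.
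\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:topk}]
Each player uses failure probability $\delta/(2d)$ and $H=2R/\gamma^2$, with $\gamma=\tO(\sqrt{R/n})$ just large enough for $n$ samples to suffice. We claim $\sin\theta_i\le2\gamma/\gamma_*$. If $\gamma>\gamma_*$, any output satisfies this. Otherwise $\sigma_l-\sigma_i+\gamma\ge(i-l+1)\gamma$ for $l\le i\le k$, so $H_i(\gamma)\le\frac{\pi^2}6R/\gamma^2\le H$. Apply Theorem~\ref{thm:main}, inequality (\ref{eq:angle}) and a union bound over the players.
\end{proof}

\section{The Correction Step}\label{app:batch}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Write $\lambda,\sigma,v$ for $\lambda_i,\sigma_i,v_i$. Put
\[
\gamma_0=H^{-1/2},\qquad\gamma=n_0^{-1/2},\qquad\epsilon=\gamma/\gamma_0\le\tfrac1{100},\qquad g=\sigma\gamma_0.
\]
Since $\gamma_0\le\gamma_i\le\sigma$, we have $g\le\lambda$ and $g\le|\lambda_l-\lambda|$ for $l\ne i$. Also
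\begin{align}
V_i\le\E[\|x\|^2\langle x,v\rangle^2]/g^2\le\lambda/g^2=H\le\epsilon^2n. \label{eq:V}
\end{align}

\emph{The algorithm.} As $H_i(\gamma)\le n_0+H\le2n_0$, we may run Algorithm~\ref{alg:main} with budget $2n_0$ and $\delta=\epsilon^4$. Call its outputs $\hat\sigma$ and $u$. If $\hat\sigma<\gamma_0/2$, which happens only on failure, return $u$. Otherwise set $\mu=\hat\sigma^2$, $\rho=\hat\sigma\gamma_0/4$ and $\eta=\epsilon^2$, and take the least even $p$ with $2^{1-p}\le\eta$. Compute $b=(\bar A-\mu)u$, where $\bar A$ now averages $n$ fresh samples. Return the direction of
\[
y=u-\bar\Psi b,
\]
where $\bar\Psi$ averages $\lceil\epsilon^{-2}\rceil$ fresh copies of $\Psi$. (If $y=0$, return $u$.) Since $(\mu+\rho)/\rho^2=\cO(H)$, applying $\bar\Psi$ costs $\tO(n_0)$ samples.

\emph{The warm start.} Condition on a successful output $(\hat\sigma,u)$. Then $|\mu-\lambda|\le3\epsilon g$, $g/5\le\rho\le g/3$ and $\|(M-\lambda)u\|\le2\epsilon g$. Write $u=\beta v+e$ with $e\perp v$. We get
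\[
\|e\|\le2\epsilon,\qquad|\beta|\ge\tfrac12,\qquad e^\top Me=\lambda\|e\|^2+e^\top(M-\lambda)u\le8\epsilon^2\lambda,\qquad u^\top Mu\le2\lambda.
\]
Moreover $|\lambda-\mu|\le\rho/2$, and $|\lambda_l-\mu|\ge2\rho$ for $l\ne i$. Hence
\[
\|\chi(M)-vv^\top\|\le\eta,\qquad|\psi(\lambda)|\le\frac\eta\rho,\qquad|\psi(\lambda_l)|\le\frac{1+4\epsilon}{|\lambda_l-\lambda|}\quad(l\ne i).
\]

\emph{The error.} Using $\chi(M)=I-\psi(M)(M-\mu)$,
\[
y-\beta v=-\beta\psi(M)(\bar A-M)v+(\chi(M)-vv^\top)u-\psi(M)(\bar A-M)e-(\bar\Psi-\psi(M))b.
\]
We bound the root mean square of each term, using (\ref{eq:V}). In the eigenbasis, the first term has mean square at most
\[
\beta^2\big[(1+4\epsilon)^2V_i/n+\eta^2\lambda/(\rho^2n)\big].
\]
Its root mean square is therefore at most $|\beta|(\sqrt{V_i/n}+C\epsilon^2)$. The second term is at most $\epsilon^2$. The third is at most $Cg^{-1}(e^\top Me/n)^{1/2}\le C\epsilon^2$. For the fourth, $(\E\|b\|^2)^{1/2}\le5\epsilon g+\sqrt{2\lambda/n}\le7\epsilon g$. The matrix $\bar\Psi$ is independent of $b$, with bias at most $\eta/\rho$ and noise at most $2\epsilon^2/\rho^2$. So this term is also at most $C\epsilon^2$.

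Finally, $|\beta|\sin\theta_i$ is the distance from $\beta v$ to the output line, which contains $y$. Thus $\sin\theta_i\le\|y-\beta v\|/|\beta|$. Failure of the warm start adds at most $\sqrt\delta=\epsilon^2$ to the root mean square, and $\epsilon^2=H/n_0$.
\end{proof}

\section{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use Le Cam's two-point method. Take $R=1$ and let $j$ attain $\gamma_*$. Put $m=\lambda_j+\lambda_{j+1}$ and $\kappa=g_j/m$. Define $\varphi\in(0,\pi/4]$ and $\beta\in(0,1]$ by
\[
\cos2\varphi=\kappa\cos2\theta,\qquad\beta\sin2\varphi=\kappa\sin2\theta.
\]
Let $e_l$ be the standard basis. For $s\in\{-1,1\}$, the law $P_s$ gives mass $m(1\pm s\beta)/2$ to $\cos\varphi\,e_j\pm\sin\varphi\,e_{j+1}$, mass $\lambda_l$ to $e_l$ for $l\notin\{j,j+1\}$, and the remaining mass to $0$. On the plane of $e_j,e_{j+1}$ its second moment is
\[
\frac m2\left[I+\kappa\begin{pmatrix}\cos2\theta&s\sin2\theta\\s\sin2\theta&-\cos2\theta\end{pmatrix}\right].
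\]
Both laws have the prescribed spectrum, and their $j$th eigenvectors are at angle $2\theta$. The estimator therefore distinguishes them, which forces $\mathrm{TV}(P_1^{\otimes n},P_{-1}^{\otimes n})\ge\frac12$.

The Hellinger affinity of $P_1$ and $P_{-1}$ is $1-m+m\sqrt{1-\beta^2}\ge1-m\beta^2$. So $\mathrm{TV}^2\le1-(1-m\beta^2)^{2n}\le2nm\beta^2$, and
\[
n\ge\frac1{8m\beta^2}=\frac m{8g_j^2}\cdot\frac{1-\kappa^2\cos^22\theta}{\sin^22\theta}\ge\frac1{16\gamma_*^2}\cdot\frac{1-\kappa^2\cos^22\theta}{\sin^22\theta}.
\]
Here we used $m\ge(\sigma_j+\sigma_{j+1})^2/2$. The last fraction is always at least $1$. If $\lambda_{j+1}\ge\lambda_j/2$, then $\kappa\le\frac13$ and the fraction is at least $2/(9\theta^2)$.
\end{proof}

\section{Repeated Eigenvalues}\label{app:ties}

\begin{proof}[Proof of Theorem~\ref{thm:ties}(a)]
For $\xi\in\mathcal S^2$ let $x\sim\mathcal N(0,2I-\xi\xi^\top)$. Assumption~\ref{ass} holds with $R=9$, and $\|M\hat v_i-\lambda_i\hat v_i\|=|\langle\xi,\hat v_i\rangle|$ for $i=1,2$. Suppose that for every $\xi$ the outputs are valid with probability at least $3/4$. Let $\Pi=I-\xi\xi^\top$ and $P_i(\xi)=\Pi\,\E[\hat v_i\hat v_i^\top]\,\Pi$. Validity implies $|\langle\xi,\hat v_i\rangle|\le0.1$, so $\Tr P_i\ge0.74$.

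The law of a finite stream is continuous in $\xi$ in total variation. So $P_1$ is a continuous field of symmetric operators on the tangent planes of $\mathcal S^2$. If its two eigenvalues were distinct everywhere, its top eigenspace would be a continuous tangent line field. The sphere is simply connected, so this would lift to a nowhere-zero tangent vector field, contradicting the hairy ball theorem. Hence $P_1=\frac12(\Tr P_1)\Pi$ at some $\xi$. There, by independence of the players,
\[
\E\langle\Pi\hat v_1,\Pi\hat v_2\rangle^2=\Tr(P_1P_2)\ge\tfrac12(0.74)^2>0.27.
\]
But valid outputs have $|\langle\Pi\hat v_1,\Pi\hat v_2\rangle|\le0.02$, so this expectation is less than $0.26$. This is a contradiction.
\end{proof}

For part (b), the players use the seed to perturb $M$ in the same way, so that its ties split. The perturbation acts only on a short sketch appended to each sample, which keeps the resulting gaps independent of $d$. We use the following published estimate \citep{minami,graf}. Write $\im B=(B-B^*)/(2\iota)$. Every complex $2\times2$ matrix $B$ with $\im B\succ0$ satisfies
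\begin{align}
\iint_{\mathbb{R}^2}\det\im\big[(\mathrm{diag}(t_1,t_2)-B)^{-1}\big]\,dt_1\,dt_2\le\pi^2. \label{eq:minami}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:ties}(b)]
Take $R=1$. Let $\zeta=c_0\epsilon^2$ for a small absolute constant $c_0$, let $L=\lceil9/(\delta\zeta^2)\rceil$, and let $m=\min(L,d)$. The seed has two independent parts. One is an $m\times m$ diagonal matrix $D$ with independent entries uniform on $[0,\zeta]$. The other is $S\in\mathbb{R}^{m\times d}$. If $m=d$ then $S=I$. Otherwise each column of $S$ independently has a single random sign in a uniformly random row. In both cases $\E S^\top S=I$, and expanding the square shows
\[
\E(\langle Sa,Sb\rangle-\langle a,b\rangle)^2\le2\|a\|^2\|b\|^2/L.
\]

\emph{The new stream.} Let $Jx=(x,Sx)/\sqrt2\in\mathbb{R}^{d+m}$ and $\tilde x=x\,\mathbf 1\{\|Jx\|^2\le L\}$. Let $\tilde M=\E_x\tilde x\tilde x^\top\preceq M$. Using private coins, a player replaces $x$ by $\sqrt2J\tilde x$ with probability $\frac12$. Otherwise it uses $\sqrt{2mD_{ss}}\,e_{d+s}$, with $s$ uniform in $\{1,\dots,m\}$. Given the seed, the new samples are i.i.d., have squared norm at most $2L$, and have second moment
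\[
M'=J\tilde MJ^\top+(0\oplus D).
\]
We have $\E_S\Tr(M-\tilde M)\le\E\|x\|^4/L\le1/L$ and $\E_S\|M^{1/2}(S^\top S-I)M^{1/2}\|_F^2\le2/L$. By Markov's inequality and $\tilde M\preceq M$, with probability at least $1-\delta/3$,
\begin{align}
\|M-\tilde M\|\le\zeta,\qquad\|\tilde M^{1/2}(S^\top S-I)\tilde M^{1/2}\|\le\zeta. \label{eq:sketch}
\end{align}
Fix such an $S$. The matrices $J\tilde MJ^\top$ and $\tilde M^{1/2}J^\top J\tilde M^{1/2}$ have the same nonzero eigenvalues. So Weyl's inequality gives $\lambda_l(M')=\lambda_l+\cO(\zeta)$ for $l\le d$.

\emph{Its eigenvectors.} Let $u=(u_1,u_2)\in\mathbb{R}^d\times\mathbb{R}^m$ be a unit eigenvector of $M'$ with eigenvalue $\lambda'\ge\epsilon/2$. Put $y=\tilde M^{1/2}J^\top u/\lambda'$. Then $\|y\|^2\le2/\epsilon$ and $u=J\tilde M^{1/2}y+(0,Du_2)/\lambda'$. Thus
\[
u_1=\tilde M^{1/2}y/\sqrt2,\qquad u_2=S\tilde M^{1/2}y/\sqrt2+\cO(\zeta/\epsilon).
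\]
Substituting this expression for $u$ into the definition of $y$ and using (\ref{eq:sketch}) gives $\lambda'y=\tilde My+\cO(\zeta/\epsilon)$. For any two such eigenvectors $u,u'$, (\ref{eq:sketch}) also gives $\langle u_2,u_2'\rangle=\langle u_1,u_1'\rangle+\cO(\zeta/\epsilon)$. Therefore
\begin{align}
\|Mu_1-\lambda'u_1\|=\cO(\zeta/\epsilon),\qquad\langle u_t,u_t'\rangle=\tfrac12\langle u,u'\rangle+\cO(\zeta/\epsilon)\quad(t=1,2). \label{eq:blocks}
\end{align}

\emph{Its gaps.} For real $\tau$ and $h>0$, let $\Gamma\succeq0$ be the last $m\times m$ diagonal block of $\im(M'-\tau-\iota h)^{-1}$. By Schur's formula, each $2\times2$ principal minor of $\Gamma$ is the integrand of (\ref{eq:minami}). Here $t_1,t_2$ are two entries of $D$, and $B$ does not depend on them and has $\im B\succeq hI$. The sum of these minors therefore has expectation at most $\pi^2m^2/\zeta^2$.

Suppose $[\tau-h,\tau+h]$ contains two eigenvalues of $M'$ that are at least $\epsilon/2$, with orthonormal eigenvectors $u,u'$. Then $\Gamma\succeq(u_2u_2^\top+u_2'u_2'^\top)/(2h)$. By (\ref{eq:blocks}), $\Gamma$ has two eigenvalues of at least $1/(8h)$, so the sum of its minors is at least $1/(64h^2)$. By Markov's inequality this has probability at most $Cm^2h^2/\zeta^2$. Set $h=c_0\delta\zeta^2/m^2$ and take a union bound over $\tau\in h\mathbb Z\cap[0,3]$. With probability at least $1-\delta/3$, all top-$k$ eigengaps of $M'$ are at least $h$. Since $\|M'\|\le2$, its value of $\gamma_*$ is then at least $h/3$.

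\emph{The output.} Apply Theorem~\ref{thm:topk} to the new stream, with failure probability $\delta/3$. After $\tO(L/(h\epsilon)^2)$ samples, each player is within angle $c_0\epsilon$ of its eigenvector of $M'$. It returns the first $d$ coordinates of its estimate, normalized. By (\ref{eq:blocks}) and $\lambda_l(M')=\lambda_l+\cO(\zeta)$, these vectors are $\cO(c_0\epsilon)$-valid, and hence $\epsilon$-valid for small $c_0$. As $m\le d$, the seed and the enlarged vectors fit in $\cO(d)$ memory.
\end{proof}

\end{document}
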